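# Two-Rank Long-History PCA: Precision Matrix Rates under Weak and Unstable Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson, Kim and Ryu bound the squared average Frobenius error of the precision matrix in a dynamic factor model by $O_p(1/\min\{N,T\})$, for $N$ assets and $T$ days. We modify their Long-History PCA by using one rank for the loadings and another for the residual variances. Suppose that the number of factors is fixed and known, the weakest factor strength $\lambda$ diverges, and idiosyncratic returns are independent across assets and satisfy moment and serial dependence conditions. Then, for any relative growth of $N$ and $T$, the error is

$$O_p\Big(\frac1{NT}+\frac{h^4}{N}+\frac1{N^2}\min\Big\{1,\frac g\lambda\Big\}\Big).$$

Here $h$ measures the size of the returns caused by loading innovations, and $g$ bounds the expected leading eigenvalue of their sample covariance matrix. This rate is minimax optimal over an explicit range of $(h,g,\lambda)$. With sufficiently small innovations and $\lambda\gg N/T$, we find the exact leading constant, which is efficient for independent Gaussian noise. We also cover persistent Gaussian innovations of fixed size, and give an example in which the usual single-rank estimator loses a polynomial factor at every rank.

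**Keywords—** Factor Model, Long-History PCA, Precision Matrix, Weak Factors, Minimax Rate

## 1 Introduction

Optimized portfolios depend on the inverse of an estimated covariance matrix, and errors in that inverse are a source of second-order risk (SOR). A longer history reduces sampling error, but it also gives factor loadings more time to move. The trade-off is most delicate when some factors are weak, because movements in a strong factor's loadings can generate more variance than a weak factor does.

Anderson, Kim and Ryu (2026), henceforth AKR, study this problem in a model with variable volatilities, weak baseline loadings and loading innovations. They measure SOR bias by the average Frobenius error of the precision matrix. Their Theorem 7 and Corollary 8 bound its square by $O_p(1/\min\{N,T\})$, which is the theoretical basis of their Long-History PCA (LH-PCA). Our references to their statements follow the version of May 15, 2025.

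This paper determines how small that error can be made. We propose *two-rank LH-PCA*, which removes every principal component above the noise level when estimating idiosyncratic variances, but retains only $r$ components as risk factors. Under the assumptions of Section 4.1, we obtain four results.

First, the estimator attains the rate in the abstract, including when $N>T$. If $h^4=O(1/\min\{N,T\})$, this improves AKR's bound by a factor of at least $N$. The weakest factor may diverge arbitrarily slowly and need not be detectable.

Second, for independent assets and an explicit parameter range, no estimator improves any of the three terms. With small innovations, $\lambda\gg N/T$ and independent Gaussian noise, the leading constant is also optimal, even among estimators that observe the factors and loadings.

Third, the gain of a factor $N$ extends to Gaussian loading paths that are independent and identically distributed across assets and move by a fixed amount over the window. These paths violate AKR's envelope conditions.

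Finally, the second rank matters. In an example that satisfies those envelope conditions, our error is $O_p(N^{-2})$, while ordinary LH-PCA has error at least of order $N^{-7/4}$ for every number of components.

We assume less than AKR about the dependence of the loading innovations and more about that of the idiosyncratic returns. Section 4.1 makes the comparison explicit.

## 2 Related literature

AKR combine the unstable loadings of Bates et al. (2013), whose factors are strong, with the weak loadings of Bai and Ng (2023), which are constant over time. Choi and Yuan (2024) and Fan et al. (2024) sharpen the theory of PCA for constant weak loadings. Instability is known to inflate the apparent number of factors (Breitung and Eickmeier, 2011), and Barigozzi and Cho (2020) and Liao et al. (2026) analyze PCA with surplus components. Su and Wang (2017) and Wang et al. (2021) use local estimation under smoothly varying loadings. Our main theorem requires no smoothness.

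The closest precision matrix bounds we know concern constant loadings. With strong factors and bounded row sparsity, the spectral bound of Fan et al. (2013) gives a squared average error of $O_p(\log N/(NT)+N^{-2})$. Their method also estimates off-diagonal idiosyncratic covariances, which are absent from AKR's target. Wu et al. (2018) obtain $O_p(\log N/(NT))$ for a fixed-rank plus diagonal Gaussian model with bounded eigenvalues. For strong factors, Bai and Li (2012) show that maximum likelihood estimates idiosyncratic variances as if the factors were observed. We obtain the rate $1/(NT)$ for arbitrarily weak diverging factors and determine the additional cost of instability. Work on dispersion bias and eigenvector error (Goldberg et al., 2022; Gurdogan and Shkolnik, 2024; Bernstein et al., 2026) addresses different losses.

Several of our tools are borrowed. The refinement step is the classical principal factor iteration, analyzed as HeteroPCA by Zhang et al. (2022). Our hedging costs are rescaled ridge leverage scores (Alaoui and Mahoney, 2015). We bound them by repeatedly removing maximal-volume bases, also called barycentric spanners (Awerbuch and Kleinberg, 2008), a device familiar from coreset constructions. The leave-out argument follows the general approach of Abbe et al. (2020).

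## 3 Problem Formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k(\cdot)$ for the $k$th largest singular value. For symmetric $A$, the matrix $[A]_k$ keeps the $k$ largest eigenvalues in its spectral decomposition, replacing negative ones by zero. The matrix $\operatorname{diag}(A)$ keeps only the diagonal of $A$.

### 3.1 Preliminaries

Let $\mathbf X\in\mathbb R^{T\times N}$ contain the returns, and put $Z=\mathbf X/\sqrt T$ and $S=Z^\top Z$. As in AKR, the target is the static covariance matrix

$$\overline\Sigma=\Lambda_0\Sigma_F\Lambda_0^\top+\Psi .$$

Here $\Lambda_0$ holds the baseline loadings, $\Sigma_F$ is the time-averaged factor second moment, and $\Psi$ is the diagonal matrix of time-averaged idiosyncratic variances $\psi_i$. The squared SOR bias of a precision estimator $\hat\Omega$ is

$$\mathcal L(\hat\Omega)=N^{-2}\big\|\hat\Omega-\overline\Sigma^{-1}\big\|_F^2 .$$

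**Remark 1** (The benchmark). AKR's Theorem 7 concerns $S^{-1}$, so it requires $N\le T$. The estimator in their Corollary 8 retains the full residual covariance and has the same restriction. Moreover, if the $\psi_i$ are bounded below, the identity matrix already has $\mathcal L=O(1/N)$. We therefore seek errors of smaller order than $1/N$.

### 3.2 Masking of Weak Factors

The usual implementation of LH-PCA with $k$ components is

$$\hat\Sigma_k=[S]_k+\operatorname{diag}(S-[S]_k). \tag{1}$$

Unstable loadings create spurious components that may outrank a true narrow factor. A small $k$ then counts the narrow factor as idiosyncratic risk, while a large $k$ puts the spurious components into the risk model. Using two ranks avoids this conflict.

## 4 A Dynamic Factor Model with Weak and Unstable Loadings

### 4.1 Econometric Framework and Assumptions

We consider sequences of models with $N,T\to\infty$ at arbitrary relative rates. The number of factors $r$ and the constant $M\ge1$ are fixed.

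**Definition 2** (The dynamic factor model). Returns satisfy

$$X_t=(\Lambda_0+D_t)F_t+e_t,\qquad t=1,\dots,T,$$

where $\Lambda_0\in\mathbb R^{N\times r}$ is nonrandom and $D_t$ is the loading innovation, denoted $h_{NT}\xi_t$ by AKR. Stacking the dates as rows gives

$$Z=W+E,\qquad W=\mathbf F\Lambda_0^\top/\sqrt T+U,\qquad E=\mathbf e/\sqrt T,$$

where $U$ has rows $(D_tF_t)^\top/\sqrt T$. The $i$th columns of $Z,W,U,E$ are $z_i,w_i,u_i,\varepsilon_i$.

**Assumption 3** (Factor and idiosyncratic returns).

A. The eigenvalues of $\Sigma_F=T^{-1}\sum_t\mathbb E F_tF_t^\top$ lie in $[1/M,M]$. The matrix $\hat\Sigma_F=\mathbf F^\top\mathbf F/T$ satisfies $\mathbb E\|\hat\Sigma_F-\Sigma_F\|^2\le M/T$.

B. The matrix $\mathbf e$ is centered and independent of $(F_t,D_t)_{t\le T}$. With $\nu_{it}^2=\mathbb Ee_{it}^2$, the averages $\psi_i=T^{-1}\sum_t\nu_{it}^2$ lie in $[1/M,M]$.

C. The assets can be partitioned into clusters of size at most $M$ whose idiosyncratic returns are independent across clusters. Set $\chi=0$ if all clusters are singletons, and $\chi=1$ otherwise.

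D. Either (a) each column of $\mathbf e$ has independent entries with $\mathbb Ee_{it}^8\le M$, or (b) each column is Gaussian with a covariance matrix of norm at most $M$.

**Assumption 4** (Loadings).

A. The rows of $\Lambda_0$ have norm at most $M$, and $\sigma_r(\Lambda_0)^2\ge\lambda$, where $\lambda\to\infty$.

B. The sequences $h,g\ge0$ satisfy $\mathbb E\sum_i\|u_i\|^4\le Nh^4$ and $\mathbb E\|U\|^2\le g$.

In AKR's notation, $\lambda\asymp N^{\alpha_r}$. One may always take $g=Nh^2$, because $\|U\|^2\le\sum_i\|u_i\|^2$. Assumption 4.B allows breaks, arbitrary dependence across assets and dates, and dependence on the factors.

Assumption 3 permits variable volatilities and, in the Gaussian case, serial correlation. Its dependence conditions are stronger than AKR's, and it adds a rate for $\hat\Sigma_F$ and a lower bound on $\psi_i$. Some change to their assumptions is unavoidable. The white-noise pair in Section A.4, with $h=1$, satisfies their envelope conditions, and no estimator has $\mathcal L=o_p(1/N)$ in both of its models.

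### 4.2 The Two-Rank Estimator

Let $\operatorname{dg}(A)$ be $\operatorname{diag}(A)$ with its diagonal entries clipped to $[1/(2M),2M]$. Set $\rho=c_0(1+N/T)$, where $c_0$ is a sufficiently large constant depending on $M$.

**Definition 5** (Two-rank LH-PCA).

1. Let $K$ be the number of eigenvalues of $S$ above $\rho$, and put $\Psi^{(0)}=\operatorname{dg}(S-[S]_K)$.
2. If $T\ge N$ and $K=r$, perform $\lceil\log_2T\rceil$ refinement steps
$$\Psi^{(m+1)}=\operatorname{dg}\big(S-[S-\Psi^{(m)}]_r\big)$$
and call the result $\hat\Psi$. Otherwise set $\hat\Psi=\Psi^{(0)}$.
3. Return $\hat\Sigma=[S-\hat\Psi]_r+\hat\Psi$.

The matrix $\hat\Sigma$ is positive definite for all $N$ and $T$.

### 4.3 Theoretical Basis of Two-Rank LH-PCA

Define

$$\zeta=\frac NT+g+\chi,\qquad \kappa=\frac TN\sum_{i=1}^N\frac{\operatorname{Var}(\|\varepsilon_i\|^2)}{\psi_i^4}.$$

For independent Gaussian noise, $\kappa=2N^{-1}\sum_iq_i/\psi_i^4$, where $q_i=T^{-1}\sum_t\nu_{it}^4$.

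**Theorem 6** (Convergence of the precision and covariance matrices). *Under Assumptions 3 and 4, the following hold.*

*(a) The precision matrix satisfies*

$$\mathcal L(\hat\Sigma^{-1})=O_p(\mathcal R),\qquad \mathcal R=\frac1{NT}+\frac{h^4}N+\frac1{N^2}\min\Big\{1,\frac{g+\chi}\lambda\Big\}.$$

*(b) If $Th^4\to0$ and $(1+T/N)\zeta/\lambda\to0$, then $NT\,\mathcal L(\hat\Sigma^{-1})=\kappa+o_p(1)$.*

*(c) The covariance matrix satisfies*

$$N^{-2}\|\hat\Sigma-\overline\Sigma\|_F^2=O_p\Big(\frac{(\|\Lambda_0\|^2+\zeta)\zeta}{N^2}+\frac{h^4}N\Big).$$

*Proof of Theorem 6.* See Section A.3 of the Electronic Companion. □

The first term of $\mathcal R$ is sampling error. The second reflects loading innovations that imitate idiosyncratic risk. The third reflects innovations that rotate a weak factor. When $h=g=\chi=0$, the rate is $1/(NT)$ however long the history is.

If $h\le1$ and $g=O(1+N/T)$, the bound in (c) is $O_p(1/\min\{N,T\})$. It is of smaller order if also $h\to0$ and $\|\Lambda_0\|^2=o(N)$. Our optimality claims concern (a) and (b).

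**Theorem 7** (Optimality of the rate and the constant).

*(a) Let $M$ be sufficiently large in terms of $r$. Suppose that $\lambda\to\infty$ and*

$$\lambda\le N/(2r),\qquad 0\le h\le1,\qquad h^2(1+N/T)\le g\le Nh^2 .$$

*Let $\mathcal P$ be the class of models satisfying Assumptions 3 and 4 with these parameters and $\chi=0$. There is $c>0$ such that*

$$\liminf\ \inf_{\hat\Omega}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(\mathcal L(\hat\Omega)\ge c\mathcal R\big)\ge\tfrac12 .$$

*(b) Fix a sequence of models satisfying Assumptions 3 and 4 with independent Gaussian $e_{it}$. Let $\mathbb P_\theta$ replace $\nu_{it}^2$ by $\nu_{it}^2(1+\theta_i\nu_{it}^2)$. For every $\epsilon>0$ there is $a<\infty$ such that every sequence of estimators satisfies*

$$\sup_{\max_i|\theta_i|\le a/\sqrt T}\ \mathbb P_\theta\big(NT\,\mathcal L(\hat\Omega)\ge\kappa-\epsilon\big)\to1 .$$

*This holds even if the estimators are given the factors, all loadings and the unperturbed variances.*

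*Proof of Theorem 7.* See Section A.4. □

The same estimator tolerates much larger innovations when they are persistent.

**Theorem 8** (Persistent innovations). *Suppose that Assumptions 3 and 4.A hold. Let the row processes $(D_{it})_{t\le T}$ be centered Gaussian, independent and identically distributed across $i$, and independent of the factors. If $\mathbb E\|D_{it}-D_{is}\|^2\le\sigma^2|t-s|$ for all $s,t$, then*

$$\mathcal L(\hat\Sigma^{-1})=O_p\Big(\frac{1+\sigma^2T}{N\min\{N,T\}}\Big).$$

*Proof of Theorem 8.* See Section A.5. □

For example, take stationary Ornstein–Uhlenbeck innovations with variance $v$ and a mean-reversion time proportional to $T$. This resembles AKR's simulation design, which has a one-year reversion time in a six-year window. Their third envelope is then at least of order $v^2N^2T^2$, so their conditions force $v^2=O(1/\min\{N,T\})$. Theorem 8 allows fixed $v$, and gives the optimal order $1/(NT)$ when $T=O(N)$.

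**Proposition 9** (One rank is not enough). *There is a sequence of models with $N=T$ and $r=2$, satisfying Assumptions 3 and 4 and AKR's envelope conditions, for which $\mathcal L(\hat\Sigma^{-1})=O_p(N^{-2})$. In these models, for some $c>0$ and with probability tending to one,*

$$\mathcal L(\hat\Sigma_k^{-1})\ge cN^{-7/4}$$

*simultaneously for every $k$ for which (1) is invertible.*

*Proof of Proposition 9.* See Section A.6. □

### 4.4 Tuning Parameters

The estimator uses $r$, as does AKR's Corollary 8, and the constant $M$. It does not use $h$, $g$, $\lambda$, $\sigma$ or the clusters. Any fixed $c_0\ge16\max\{1,c_1\}$ is admissible, where $c_1$ is the noise constant in Lemma 10. The count $K$ is not meant to estimate $r$. It may diverge under instability, and it may fall below $r$ when factors are very weak.

## 5 Conclusion

Separating the rank of the risk model from the rank used for residual variances lets a long history deliver the minimax precision matrix rate over the class in Theorem 7. With small innovations, detectable factors and independent Gaussian noise, it also delivers the efficient constant. These results concern AKR's time-averaged target and Frobenius loss. They do not establish calibration of next-day volatility forecasts for optimized portfolios, which requires control of a different loss.

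---

# Electronic Companion

## A Proofs

Constants implied by $\lesssim$ depend only on $M$, $r$ and $c_0$. We take $N$, $T$ and $\lambda$ sufficiently large. A scalar added to a matrix denotes that multiple of the identity.

### A.1 Noise and Perturbation Bounds

**Lemma 10.** *Under Assumption 3:*

*(i) For a fixed vector $v$ and a fixed orthogonal projector $P$ of rank $k$,*

$$\mathbb E(v^\top\varepsilon_i)^4\lesssim\frac{\|v\|^4}{T^2},\qquad \mathbb E\|P\varepsilon_i\|^4\lesssim\frac{k^2}{T^2},\qquad \mathbb E(\|\varepsilon_i\|^2-\psi_i)^4\lesssim\frac1{T^2}.$$

*(ii) For some $c_1=c_1(M)$, we have $\mathbb P\big(\|E\|^2\le c_1(1+N/T)\big)\to1$.*

*(iii) If $T\ge N$, then $\|E^\top E-\Psi\|^2=O_p(N/T+\chi)$.*

*Proof.* The first and third bounds in (i) follow from Rosenthal's inequality, after diagonalizing the covariance in the Gaussian case. The second follows from the first by Minkowski's inequality.

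Suppose that $\chi=0$. Theorem 1.1 of Vershynin (2011) states that, if $\mathbf e$ has independent centered entries with uniformly bounded moments of a fixed order above four, then every fixed $m\times T$ matrix $B$ satisfies

$$\mathbb E\|B\mathbf e\|\lesssim\|B\|(\sqrt m+\sqrt N). \tag{2}$$

In case D(b), adding an independent centered Gaussian matrix turns $\mathbf e$ into $\sqrt M$ times a standard Gaussian matrix. Thus (2) also holds there, by Jensen's inequality.

In case D(a), let $x,y$ be leading singular vectors of $\mathbf e$. Replacing $e_{it}$ by an independent copy $e'_{it}$ lowers $\|\mathbf e\|$ by at most $|x_ty_i(e_{it}-e'_{it})|$. The Efron–Stein inequality gives

$$\operatorname{Var}\|\mathbf e\|\le\mathbb E\max_{i,t}(e_{it}-e'_{it})^2\lesssim(NT)^{1/4}.$$

In case D(b), the Gaussian Poincaré inequality gives $\operatorname{Var}\|\mathbf e\|\le M$. Chebyshev's inequality and (2) now prove (ii).

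The off-diagonal part of $\mathbf e^\top\mathbf e$ is four times the average of its $I\times I^c$ block, padded with zeros, over all subsets $I$. Conditioning on $\mathbf e_I$ and applying (2) twice gives $\mathbb E\|\mathbf e_I^\top\mathbf e_{I^c}\|\lesssim\sqrt{NT}$ for $T\ge N$. Part (i) controls the diagonal, which proves (iii).

If $\chi=1$, split the columns into at most $M$ groups of independent columns. This proves (ii), which implies (iii). □

Let $\mathcal E$ be the event that $\|E\|^2\le\rho/16$ and the eigenvalues of $\hat\Sigma_F$ lie in $[1/(2M),2M]$. Then $\mathbb P(\mathcal E)\to1$. Note also that $\rho\ge16$.

For positive semidefinite $L$ of rank at most $r$, define $H(L,\Phi)=\Phi^{-1}-(L+\Phi)^{-1}$.

**Lemma 11.** *Let $B,B'\in\mathbb R^{N\times r}$, let $Y$ be symmetric, and let $\Phi,\Phi'$ be diagonal with entries in $[1/(2M),2M]$.*

*(i) We have $\|[BB^\top+Y]_r-BB^\top\|_F\lesssim\|Y\|$. If $\sigma_r(B)>0$, then $[BB^\top+Y]_r=\hat B\hat B^\top$ for some $\hat B$ with $\|\hat B-B\|_F\lesssim\|Y\|/\sigma_r(B)$.*

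*(ii) We have $\|H(L,\Phi)\|_F\lesssim1$ and $\|H(L,\Phi')-H(L,\Phi)\|_F\lesssim\|\Phi'-\Phi\|$.*

*(iii) We have $\|H(B'B'^\top,\Phi)-H(BB^\top,\Phi)\|_F\lesssim\min\{1,\|B'-B\|/\sigma_r(B)\}$.*

*Proof.* By Weyl's inequality, the first difference in (i) has norm at most $2\|Y\|$, and its rank is at most $2r$. The second claim then follows from Lemma 5.4 of Tu et al. (2016), which states that

$$\min_{O^\top O=\mathbf I_r}\|B'O-B\|_F^2\le\frac{\|B'B'^\top-BB^\top\|_F^2}{2(\sqrt2-1)\sigma_r(B)^2}.$$

For (ii), $H$ has rank at most $r$ and $0\preceq H\preceq\Phi^{-1}$. Both inverses defining $H$ are Lipschitz in $\Phi$ in spectral norm, by the resolvent identity.

For (iii), part (ii) lets us assume that $G=B'-B$ has norm at most $\sigma_r(B)/2$. Put $\Omega=(BB^\top+\Phi)^{-1}$ and define $\Omega'$ likewise. The difference in question is $\Omega'(B'G^\top+GB^\top)\Omega$. The identity $\Omega B=\Phi^{-1}B(1+B^\top\Phi^{-1}B)^{-1}$ gives $\|\Omega B\|\lesssim1/\sigma_r(B)$, and the same bound holds for $\|\Omega'B'\|$. □

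### A.2 Residual Variances and Hedging Costs

Let $\tilde\Psi=\operatorname{dg}(E^\top E)$ be the estimator available to an observer of the idiosyncratic returns. Define the *hedging cost* of asset $i$ by

$$b_i=\min_{\beta\in\mathbb R^N}\big\{\|w_i-W\beta\|^2+\rho\|\beta\|^2\big\}=\rho\,w_i^\top(WW^\top+\rho)^{-1}w_i,$$

and put

$$\mathcal B=\sum_i\min\{b_i,1\}^2+\frac1N\Big(\sum_ib_i\Big)^2\le2\sum_ib_i^2 .$$

The next lemma places no condition on the rank or the spectral gaps of $W$.

**Lemma 12.** *Under Assumption 3, conditionally on the factors and loadings,*

$$\mathbb E\big[1_{\mathcal E}\|\Psi^{(0)}-\tilde\Psi\|_F^2\big]\lesssim\mathcal B+N/T^2 .$$

*Proof.* For a cluster $I$, let $b_I=\sum_{i\in I}b_i$, and let $Z_I,W_I,E_I$ contain its columns. A cluster with $b_I>1$ has a member with $b_i>1/M$. By clipping, all such clusters contribute $O(\mathcal B)$ in total. Fix a cluster with $b_I\le1$ and work on $\mathcal E$.

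Put $A=ZZ^\top$ and $A_I=A-Z_IZ_I^\top$. Let $(s_k,v_k)_{k\le K}$ be the eigenpairs of $A$ with $s_k>\rho$, and let $P$ project onto their span. Let $P_I$ be the spectral projector of $A_I$ for eigenvalues above $\rho/2$. Write $Q=1-P$ and $Q_I=1-P_I$. Then $(S-[S]_K)_{ii}=\|Qz_i\|^2$.

*Step 1: the remaining signal.* Since $W=Z-E$, we have $WW^\top+\rho\preceq2(A+\rho)$. Hence

$$Q+\sum_{k\le K}\frac\rho{s_k}v_kv_k^\top\preceq2\rho(A+\rho)^{-1}\preceq4\rho(WW^\top+\rho)^{-1}.$$

With $\alpha^2=\sum_{k\le K}(\rho/s_k)\|W_I^\top v_k\|^2$, this gives

$$\|QW_I\|_F^2+\alpha^2\le4b_I. \tag{3}$$

The same comparison without cluster $I$ gives $Q_I\preceq4\rho(WW^\top-W_IW_I^\top+\rho)^{-1}$. The matrix $G=W_I^\top(WW^\top+\rho)^{-1}W_I$ has trace $b_I/\rho\le1/16$. By Woodbury's identity,

$$W_I^\top(WW^\top-W_IW_I^\top+\rho)^{-1}W_I=G(1-G)^{-1}\preceq2G .$$

Next, $\sigma_j(Z)^2>\rho/2$ implies $\sigma_j(W)^2>\rho/5$, while $\sum_ib_i/\rho=\sum_j\sigma_j(W)^2/(\sigma_j(W)^2+\rho)$. Since $A_I\preceq A$, we obtain

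$$\|Q_IW_I\|_F^2\le8b_I,\qquad \operatorname{rank}P_I\le\bar K:=\frac6\rho\sum_ib_i. \tag{4}$$

In particular, $\|Q_IZ_I\|\le\sqrt8+\sqrt\rho/4\le\sqrt\rho$.

*Step 2: removing the dependence on $E_I$.* The eigenvector equation gives

$$(s_k-A_I)Q_Iv_k=Q_IZ_IZ_I^\top v_k .$$

On the range of $Q_I$ we have $s_k-A_I\succeq s_k/2$. Since $\|E_I\|\,\|Q_IZ_I\|\le\rho/4$,

$$\|E_I^\top Q_Iv_k\|\le\frac\rho{2s_k}\big(\|W_I^\top v_k\|+\|E_I^\top v_k\|\big). \tag{5}$$

Let $p=\|PE_I\|_F$. Summing squares in (5) gives $\|PQ_IE_I\|_F\le(\alpha+p)/2$, and therefore

$$p\le2\|P_IE_I\|_F+\alpha .$$

For $i\in I$, (5) and Cauchy–Schwarz also give $|w_i^\top PQ_I\varepsilon_i|\le\alpha(\alpha+p)/2$. Now insert $Q=Q_I+QP_I-PQ_I$ in the last term of

$$\|Qz_i\|^2-\|\varepsilon_i\|^2=\|Qw_i\|^2-\|P\varepsilon_i\|^2+2w_i^\top Q\varepsilon_i .$$

Together with (3), these bounds yield

$$\big|\|Qz_i\|^2-\|\varepsilon_i\|^2\big|\lesssim b_I+\|P_IE_I\|_F^2+|w_i^\top Q_I\varepsilon_i|. \tag{6}$$

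*Step 3: moments.* The event on which (4) holds contains $\mathcal E$. Both this event and $P_I$ are conditionally independent of $E_I$. By Lemma 10(i), the square of the right side of (6), restricted to this event, has expectation

$$\lesssim b_I^2+\bar K^2/T^2+b_I/T .$$

Sum over the assets, using $\rho T\ge N$ and $b_I/T\le b_I^2+T^{-2}$. Clipping is 1-Lipschitz, so the lemma follows. □

To bound the hedging costs, we build diversified hedges with bounded gross exposure. Bounded exposure prevents correlated loading innovations from accumulating in the hedge.

**Lemma 13.** *Let $\eta=\sum_i\|u_i\|^4$ and $\mu=\min\{1,(\|U\|^2+\rho)/\lambda\}$. Under Assumption 4.A and on $\mathcal E$,*

$$\sum_ib_i^2\lesssim\eta+\rho\mu .$$

*Proof.* Let $\ell_i^\top$ be the $i$th row of $\Lambda_0$. Whenever $\Lambda_0^\top\beta=\ell_i$, we have $w_i-W\beta=u_i-U\beta$. The choice $\beta=\Lambda_0(\Lambda_0^\top\Lambda_0)^{-1}\ell_i$ has this property and satisfies $\|\beta\|^2\le M^2/\lambda$. Taking the better of this choice and $\beta=0$ gives

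$$b_i\lesssim\|u_i\|^2+\mu. \tag{7}$$

Assets with $\ell_i=0$ have $b_i\le\|u_i\|^2$. Partition the others into layers $I_1,I_2,\dots$ as follows. Among the remaining loading vectors, choose a basis of their span with maximal volume. Its indices form the next layer and are removed. Each layer has at most $r$ members. By Cramer's rule and maximality, for $i\in I_k$ and each $l\le k$, the vector $\ell_i$ is a combination of $(\ell_j)_{j\in I_l}$ with coefficients in $[-1,1]$.

Average these $k$ representations. Their supports are disjoint, so the resulting $\beta$ satisfies

$$\Lambda_0^\top\beta=\ell_i,\qquad\|\beta\|^2\le\frac rk,\qquad\|U\beta\|\le\bar a_k:=\frac1k\sum_{l\le k}a_l,$$

where $a_l=\sum_{j\in I_l}\|u_j\|$. Combining this with (7) gives

$$b_i\lesssim\|u_i\|^2+\bar a_k^2+\min\{\mu,\rho/k\}.$$

Hardy's inequality yields $\sum_k\bar a_k^4\le(4/3)^4\sum_la_l^4\lesssim\eta$. Finally,

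$$\sum_k\min\{\mu,\rho/k\}^2\le\int_0^\infty\min\{\mu,\rho/x\}^2\,dx=2\rho\mu .\qquad\square$$

### A.3 Proof of Theorem 6

Work on $\mathcal E$ and put $\delta=\min\{1,\zeta/\lambda\}$. Markov's inequality gives $\eta=O_p(Nh^4)$ and $\|U\|^2=O_p(g)$.

Let $V=\mathbf F(\mathbf F^\top\mathbf F)^{-1/2}$ and $Q_F=1-VV^\top$. Then

$$S=\tilde B\tilde B^\top+\Gamma,\qquad\tilde B=Z^\top V,\qquad\Gamma=(U+E)^\top Q_F(U+E).$$

Put $\bar B=\Lambda_0\Sigma_F^{1/2}$. We have $\tilde B=\Lambda_0\hat\Sigma_F^{1/2}+(U+E)^\top V$, with $\|\Lambda_0\|^2\lesssim N$ and $\|E^\top V\|_F^2=O_p(N/T)$. The matrix square root is Lipschitz on matrices bounded away from singularity, so

$$\|\tilde B-\bar B\|^2=O_p(\zeta). \tag{8}$$

We claim that

$$\|\hat\Psi-\tilde\Psi\|_F^2=O_p\big(Nh^4+N/T^2+\rho\delta\big),\qquad\|\Gamma-\hat\Psi\|=O_p\big(\zeta+\sqrt\zeta\big). \tag{9}$$

We will use the following row-by-row bound, valid for matrices with rows $B_i$ and $B_i'$:

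$$|(B'B'^\top-BB^\top)_{ii}|\le\big(2\|B_i\|+\|B_i'-B_i\|\big)\|B_i'-B_i\|. \tag{10}$$

*Case 1: $T<N$ or $\|U\|>1$.* Here $\rho+\|U\|^2\lesssim N/T+\|U\|^2=O_p(\zeta)$. This proves the second bound in (9), because $\|\Gamma-\hat\Psi\|\lesssim\rho+\|U\|^2$. Lemmas 12 and 13 prove the first bound with $\Psi^{(0)}$ in place of $\hat\Psi$.

Suppose that the refinement runs. Then $T\ge N$, $K=r$ and $\|U\|>1$, and each $S-\Psi^{(m)}$ is within $O(1)$ of $[S]_r$ in spectral norm. Write $[S]_r=BB^\top$, so that $\sigma_r(B)^2=s_r>\rho$. If $\|u_i\|\le1$, then $\|B_i\|\le\|z_i\|\lesssim1$. At most $\eta$ assets have $\|u_i\|>1$, and clipping bounds the contribution of each. Lemma 11(i) and (10) therefore give

$$\|\hat\Psi-\Psi^{(0)}\|_F^2\lesssim1/s_r+\eta .$$

Moreover, $\sqrt{s_r}\ge\sqrt{\lambda/(2M)}-\|U\|-\|E\|$ and $\|E\|\lesssim1<\|U\|$. Thus either $s_r\gtrsim\lambda$ or $\|U\|^2\gtrsim\lambda$. In both cases $1/s_r\lesssim\min\{1,\|U\|^2/\lambda\}=O_p(\delta)$, which proves (9).

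*Case 2: $T\ge N$ and $\|U\|\le1$.* Now $\sigma_{r+1}(Z)\le1+\sqrt\rho/4<\sqrt\rho$, while $\sigma_r(Z)\ge\sigma_r(\tilde B)\gtrsim\sqrt\lambda$. Hence $K=r$ and the refinement runs. The rows of $\tilde B$ satisfy $\|\tilde B_i\|\le\|z_i\|\lesssim1$. By Lemma 10,

$$\omega:=\|\Gamma-\Psi\|\le\|E^\top E-\Psi\|+\|U\|^2+2\|U\|\|E\|+\|E^\top V\|^2=O_p(\sqrt\zeta).$$

Put $Y_m=\Gamma-\Psi^{(m)}$, which has norm $O(1)$, and

$$R_m=\operatorname{diag}\big([\tilde B\tilde B^\top+Y_m]_r-\tilde B\tilde B^\top\big).$$

Then $\Psi^{(m+1)}=\operatorname{dg}(\Gamma-R_m)$. Lemma 11(i) and (10) give $\|R_m\|_F\lesssim\|Y_m\|/\sqrt\lambda$. Since $\Psi$ is unchanged by clipping and $\lambda\to\infty$,

$$\|Y_{m+1}\|\le2\omega+\|R_m\|\le2\omega+\tfrac12\|Y_m\| .$$

The last two iterates therefore satisfy $\|Y_m\|\lesssim\omega+1/T=O_p(\sqrt\zeta)$. This proves the second bound in (9), and shows that the last $R_m$ used has squared Frobenius norm $O_p(\delta)$. Finally,

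$$\Gamma_{ii}-\|\varepsilon_i\|^2=\|Q_Fu_i\|^2+2u_i^\top Q_F\varepsilon_i-\|V^\top\varepsilon_i\|^2$$

has conditional second moment $\lesssim\|u_i\|^4+T^{-2}$. Summing over $i$ proves the first bound in (9).

*The factor component.* Put $\hat L=[S-\hat\Psi]_r$, $\bar L=\bar B\bar B^\top$, $x=\|\tilde B-\bar B\|$ and $y=\|\Gamma-\hat\Psi\|$. If $x\le\sigma_r(\bar B)/2$, Lemma 11(i) gives $\hat L=\hat B\hat B^\top$ with $\|\hat B-\bar B\|\lesssim x+y/\sqrt\lambda$. Otherwise $x/\sqrt\lambda\gtrsim1$. In either case, Lemma 11, (8) and (9) imply

$$\|H(\hat L,\Psi)-H(\bar L,\Psi)\|_F^2\lesssim\min\Big\{1,\frac{x^2}\lambda+\frac{y^2}{\lambda^2}\Big\}=O_p(\delta). \tag{11}$$

*Parts (a) and (b).* Let $\Delta$ be diagonal with entries $\Delta_i=\|\varepsilon_i\|^2-\psi_i$. Lemma 10(i) gives

$$\|\Delta\|_F^2=O_p(N/T),\qquad\sum_i\Delta_i^4=O_p(N/T^2),\qquad\|\Delta\|^2=O_p(\sqrt N/T).$$

Each $\psi_i$ is bounded away from the clipping endpoints, so $\|\tilde\Psi^{-1}-\Psi^{-1}+\Psi^{-2}\Delta\|_F^2\lesssim\sum_i\Delta_i^4$. Decompose

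$$\hat\Sigma^{-1}-\overline\Sigma^{-1}=(\hat\Psi^{-1}-\Psi^{-1})-\big[H(\hat L,\hat\Psi)-H(\hat L,\Psi)\big]-\big[H(\hat L,\Psi)-H(\bar L,\Psi)\big].$$

By Lemma 11(ii), the middle term has Frobenius norm $\lesssim\|\hat\Psi-\tilde\Psi\|_F+\|\Delta\|$. With (9) and (11), we obtain

$$\big\|\hat\Sigma^{-1}-\overline\Sigma^{-1}+\Psi^{-2}\Delta\big\|_F^2=O_p\Big(Nh^4+\rho\delta+\frac N{T^2}+\frac{\sqrt N}T\Big). \tag{12}$$

Since $\rho\delta\lesssim N/T+\min\{1,(g+\chi)/\lambda\}$, part (a) follows.

Under the conditions of (b), the right side of (12) is $o_p(N/T)$. The variables $T\Delta_i^2/\psi_i^4$ have bounded second moments and are independent across clusters. Their average is therefore $\kappa+O_p(N^{-1/2})$, with $\kappa\lesssim1$. This proves (b).

*Part (c).* Lemma 11(i) gives $\|\hat L-\bar L\|_F\lesssim y+x(\|\Lambda_0\|+x)$. Also, (9) gives $\|\hat\Psi-\Psi\|_F^2=O_p(\zeta+Nh^4)$. Substituting the bounds on $x$ and $y$ from (8) and (9) completes the proof. □

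### A.4 Proof of Theorem 7

*Part (b).* Give the $\theta_i$ independent priors on $[-a/\sqrt T,a/\sqrt T]$ with density proportional to $\cos^2(\pi\sqrt T\theta_i/(2a))$. This prior has Fisher information $\pi^2T/a^2$. We reveal $\mathbf e$, the factors and the loadings to the estimator.

Put $f_i(\theta_i)=(\psi_i+q_i\theta_i)^{-1}$, and note that $M^{-2}\le q_i\lesssim1$. Uniformly in $i$ and over the prior's support, the $i$th column of $\mathbf e$ has information $(1+o(1))Tq_i/2$, and $f_i'=-(1+o(1))q_i/\psi_i^2$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $f_i$ below by $(\mathbb Ef_i')^2$ divided by the sum of the mean data information and the prior information. Thus the posterior variance $v_i$ of $f_i$ satisfies

$$T\,\mathbb Ev_i\ge(1+o(1))\frac{q_i^2/\psi_i^4}{q_i/2+\pi^2/a^2}.$$

Choose $a$ so that the average of these bounds is eventually at least $\kappa-\epsilon/2$.

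Let $\hat f_i$ be the $i$th diagonal entry of $\hat\Omega+H(\bar L,\Psi)$, projected onto the range of $f_i$. Here $\Psi$ is the unperturbed matrix. Lemma 11(ii) gives

$$\|\hat\Omega-\overline\Sigma_\theta^{-1}\|_F\ge\Big(\sum_i(\hat f_i-f_i)^2\Big)^{1/2}-O(a/\sqrt T).$$

Given the data, the variables $T(\hat f_i-f_i)^2$ are independent, are bounded by $O(a^2)$, and have means at least $Tv_i$. The $Tv_i$ are themselves independent and bounded by $O(a^2)$. Two applications of Chebyshev's inequality give $NT\mathcal L(\hat\Omega)\ge\kappa-\epsilon/2-o_p(1)$ under the prior. The supremum over $\theta$ dominates the prior average, which proves (b).

*Part (a).* It suffices to prove the bound for each term of $\mathcal R$. Take independent Rademacher factor entries and standard normal noise. Let $a_1,\dots,a_r$ be the normalized indicators of disjoint sets of $n=2\lfloor N/(2r)\rfloor$ assets, and let $\Lambda_0=\sqrt\lambda\,[a_1,\dots,a_r]$. With $D_t=0$, part (b) gives the term $1/(NT)$.

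For each remaining term we construct two models in $\mathcal P$ with the same law of $\mathbf X$. In at least one of them, any estimator misses its target by half the distance between the two targets with probability at least $1/2$. Below, $c>0$ is a sufficiently small constant.

*The white-noise pair.* In the first model, add independent $\mathcal N(0,ch^2)$ innovations to every asset's first loading on every date. Then $U$ has independent $\mathcal N(0,ch^2/T)$ entries and is independent of $\mathbf F$. Assumption 4.B holds because

$$\mathbb E\sum_i\|u_i\|^4\le3c^2Nh^4,\qquad\mathbb E\|U\|^2\lesssim ch^2(1+N/T).$$

In the second model, set $D_t=0$ and raise the noise variance to $1+ch^2$. The data laws agree. On an $(N-r)$-dimensional subspace, the precision matrices differ by the scalar $ch^2/(1+ch^2)$. Their squared Frobenius distance is thus $\gtrsim Nh^4$.

*The rotation pair.* Let $a_0$ be a unit vector orthogonal to $a_1$, with entries $\pm n^{-1/2}$ on the support of $a_1$. Put $\phi^2=c\min\{1,g/\lambda\}$, and obtain $\Lambda_0'$ by replacing $a_1$ with $a_1'=a_1\cos\phi+a_0\sin\phi$.

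The first model has baseline $\Lambda_0$ and $D_t=\Lambda_0'-\Lambda_0$. The second has baseline $\Lambda_0'$ and no innovations. The data laws again agree. In the first model,

$$\|U\|^2\le\lambda\phi^2\le g,\qquad\sum_i\|u_i\|^4\le4c^2g^2/n\le Nh^4 .$$

The precision matrices differ by $\frac\lambda{1+\lambda}(a_1a_1^\top-a_1'a_1'^\top)$. This matrix has squared Frobenius norm $\gtrsim\sin^2\phi\gtrsim\min\{1,g/\lambda\}$. □

### A.5 Proof of Theorem 8

Put $n=\min\{N,T\}$, so that $\rho\asymp N/n$. Since $\mathcal L(\hat\Sigma^{-1})\lesssim1/N$ always, we may assume that $\sigma^2T\le n/(4r)^2$.

If the refinement runs, then $\|S-\Psi^{(m)}-[S]_r\|\lesssim1$, so Lemma 11(i) gives $\|\hat\Psi-\Psi^{(0)}\|_F\lesssim1$. Hence, by Lemma 11(ii),

$$\|\hat\Sigma^{-1}-\overline\Sigma^{-1}\|_F^2\lesssim1+\|\Psi^{(0)}-\tilde\Psi\|_F^2+O_p(N/T).$$

By Lemma 12, it suffices to prove that $\mathcal B=O_p(\rho(1+\sigma^2T))$.

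Condition on factors with $\|\hat\Sigma_F\|\le2M$. The $u_i$ are then independent and identically distributed centered Gaussian vectors. We can write

$$U=\sum_j\sqrt{\vartheta_j}\,x_j\gamma_j^\top,$$

where $\vartheta_1\ge\vartheta_2\ge\cdots$, the $x_j$ are orthonormal, and the $\gamma_j$ are independent $\mathcal N(0,\mathbf I_N)$ vectors.

Split the dates into $J=\max\{1,\lceil\sqrt{n\sigma^2T}\rceil\}$ intervals of nearly equal length, and put $d=rJ\le n/4+r$. Freezing $D_{it}$ on each interval approximates $u_i$ by a vector in a fixed subspace of dimension at most $d$. The mean squared error is at most $\sigma^2(T/J)\operatorname{tr}\hat\Sigma_F$. The leading eigenspace minimizes this error, so $\sum_{j>d}\vartheta_j\lesssim\sigma^2T/J$.

Let $\Pi_0$ project onto the column space of $\Lambda_0$. Let $\Pi=\Pi_0+\Pi_1$ project onto the span of that space and $\gamma_1,\dots,\gamma_d$. The range of $\Pi_1$ is a uniformly distributed $d$-dimensional subspace of an $(N-r)$-dimensional space, so $\mathbb E(\Pi_1)_{ii}^2\le3d^2/(N-r)^2$.

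Use the $i$th column of $\Pi$ as the hedge for asset $i$. Its residual $\tilde u_i$ is the $i$th column of $\sum_{j>d}\sqrt{\vartheta_j}\,x_j\gamma_j^\top(1-\Pi)$. Given $\Pi$, this vector is centered Gaussian, and $\mathbb E\|\tilde u_i\|^4\le3(\sum_{j>d}\vartheta_j)^2$. Therefore $b_i\le\rho(\Pi_0)_{ii}+y_i$, where $y_i=\rho(\Pi_1)_{ii}+\|\tilde u_i\|^2$ satisfies

$$\mathbb Ey_i^2\lesssim\frac{J^2}{n^2}+\frac{(\sigma^2T)^2}{J^2}\lesssim\frac1{n^2}+\frac{\sigma^2T}n .$$

Since $\operatorname{tr}\Pi_0=r$ and $\min\{x,1\}^2\le x$ for $x\ge0$, we conclude that

$$\mathcal B\lesssim\rho+\rho^2/N+\sum_iy_i^2=O_p\big(\rho(1+\sigma^2T)\big).\qquad\square$$

### A.6 Proof of Proposition 9

Let $N=T$, $m=\lfloor N^{1/4}\rfloor$ and $J=\lfloor m/200\rfloor$. Take independent Rademacher factor entries and standard normal noise. A set $G$ of $m$ assets has constant loadings $(0,1)$. The other assets have baseline loadings $(1,0)$. Divide the dates into $J$ regimes of nearly equal length. In regime $j$, the first loading of asset $i\notin G$ is $1+N^{-1/4}\xi_{ij}$, where the $\xi_{ij}$ are independent standard normal variables.

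Assumptions 3 and 4 hold with $\lambda=m$ and $Nh^4=3$, so Theorem 6 gives $\mathcal L(\hat\Sigma^{-1})=O_p(N^{-2})$. AKR's envelope conditions hold with $h_{NT}=N^{-1/4}$, $Q_1=N$, $Q_2=NT^2$ and $Q_3=3N^2T^2$.

All the following bounds hold with probability tending to one. We have

$$\|E\|\le3,\qquad\|Z_G\|_F^2\le3m,\qquad\min_{i\in G}\|z_i\|^2\ge1.9 .$$

Write $W_{G^c}=\Phi(\mathbf 1\mathbf 1^\top+N^{-1/4}\Xi)$. Here $\Phi$ has $J$ orthogonal columns of squared norm $(1+o(1))/J$, and $\Xi$ is a $J\times(N-m)$ standard Gaussian matrix. Since $\sigma_J(\Xi)^2=(1+o_p(1))N$, rank-one interlacing gives

$$\sigma_{J-1}(W_{G^c})^2\ge(1+o_p(1))\sqrt N/J .$$

As $\sqrt N/J\ge200m$, it follows that $\sigma_{J-1}(Z)^2\ge100m$.

Let $P$ project onto the leading $J-1$ eigenvectors of $ZZ^\top$. Let $P_0$ be the spectral projector of $Z_{G^c}Z_{G^c}^\top$ for eigenvalues above $50m$. It has rank at most $J$ and is independent of $Z_G$, whose columns have covariance $2\mathbf I_T/T$. Hence $\|P_0Z_G\|_F^2=O_p(mJ/T)=o_p(m)$. The Davis–Kahan theorem gives $\|(1-P_0)P\|\le\|Z_G\|^2/(50m)\le0.06$. Therefore

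$$\|PZ_G\|_F^2\le\big(o_p(\sqrt m)+0.06\sqrt{3m}\big)^2\le m/50 .$$

At most $m/20$ assets in $G$ have $\|Pz_i\|^2>0.4$. Thus at least $m/2\ge J-1$ diagonal entries of $S-[S]_{J-1}$ are at least $3/2$.

If $k\le J-1$, then $\hat\Sigma_k\succeq\operatorname{diag}(S-[S]_{J-1})$. If $k\ge J-1$, then $\hat\Sigma_k\succeq[S]_{J-1}$. In both cases $\hat\Sigma_k$ has at least $J-1$ eigenvalues of size $3/2$ or more. All but two eigenvalues of $\overline\Sigma$ equal one, so the Hoffman–Wielandt inequality gives

$$\|\hat\Sigma_k^{-1}-\overline\Sigma^{-1}\|_F^2\ge(J-3)/9\gtrsim N^{1/4}.$$

Dividing by $N^2$ proves the proposition. □
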